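\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\be{{\boldsymbol{e}}}
\def\bs{{\boldsymbol{s}}}
\def\bu{{\boldsymbol{u}}}
\def\bv{{\boldsymbol{v}}}
\def\bw{{\boldsymbol{w}}}
\def\bx{{\boldsymbol{x}}}
\def\bB{{\boldsymbol{B}}}
\def\bD{{\boldsymbol{D}}}
\def\bI{{\boldsymbol{I}}}
\def\bL{{\boldsymbol{L}}}
\def\bP{{\boldsymbol{P}}}
\def\bQ{{\boldsymbol{Q}}}
\def\bR{{\boldsymbol{R}}}
\def\bS{{\boldsymbol{S}}}
\def\bX{{\boldsymbol{X}}}
\def\bzero{{\boldsymbol{0}}}
\def\bone{{\boldsymbol{1}}}
\def\cC{{\mathcal{C}}}
\def\cK{{\mathcal{K}}}
\def\cM{{\mathcal{M}}}
\def\Diag{{\mathbf{Diag}}}
\newtheorem{theorem}{Theorem}

\title{A Diagonal Matrix Suffices for the Cone Approximation of Unimodular Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing a Hermitian form over vectors with unit-modulus entries, known as unimodular quadratic programming (UQP), is a basic problem in code design. Soltanalian and Stoica showed that if $\bs$ solves the UQP with matrix $\bR$, then $\bR+\alpha\bs\bs^H$ belongs to the sum of two explicit convex cones for all $\alpha$ beyond some threshold $\alpha_0$. Their proof analyzes an entrywise matrix recursion through four auxiliary theorems. We give a proof of a few lines, in which one diagonal matrix is subtracted from $\bR$. It applies at every stationary point and yields the smallest possible $\alpha_0$ in closed form. We also identify the sum of the two cones with the set of matrices for which semi-definite relaxation is exact at $\bs$. Two examples show that the sum cannot be replaced by a set-theoretic union, and that the rank-one term cannot be dropped.
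\end{abstract}

\begin{IEEEkeywords}
unimodular codes, quadratic programming, convex cones, semi-definite relaxation.
\end{IEEEkeywords}

\section{Introduction}

A transmitter working at constant amplitude controls only the phases of its code. With a quadratic figure of merit, the choice of these phases is the unimodular quadratic program
\begin{equation}\label{eq:UQP}
\mbox{UQP: }~\max_{\bx\in\Omega^n}\ \bx^H\bR\bx ,
\end{equation}
where $\bR$ is an $n\times n$ Hermitian matrix and $\Omega=\{z\in\mathbb{C}:|z|=1\}$. Write $\cK(\bs)$ for the set of Hermitian matrices $\bR$ for which $\bs\in\Omega^n$ attains this maximum. The subject of this paper is the main theorem of Soltanalian and Stoica \cite[Theorem~3]{SS}, which approximates $\cK(\bs)$ by a tractable cone.

\subsection{Motivating Applications}

Problem (\ref{eq:UQP}) occurs in radar code design and maximum likelihood detection \cite{SS}, and in the estimation of phases from their noisy differences \cite{BBS}. Since it is NP-hard \cite{ZH}, one would like a computed code to come with a bound on its loss. The MERIT algorithm of \cite{SS} obtains such a bound by searching for a small $\alpha\geq0$ that places $\bR+\alpha\bs\bs^H$ in the tractable cone. The cone theorem says that a suitable $\alpha$ exists.

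\subsection{Related Work}

The proof in \cite{SS} introduces a sequence of matrices depending on a parameter $\rho$. Each entry is updated by one of two rules, according to its phase relative to the corresponding entry of $\bs\bs^H$. Theorems 4--7 of \cite{SS} then show that the sequence stabilizes, determine how its limit depends on $\rho$, prove that $\bs$ is an eigenvector of the limit, and make this eigenvector dominant. We know of no other proof in the literature. All numbering and comparisons here refer to the preprint \cite{SS}; the journal version is \cite{SSj}.

The two ingredients of our proof are known. The first is the diagonal matrix $\bD$ of Lagrange multipliers of (\ref{eq:UQP}). The difference $\bD-\bR$ is the standard dual certificate for semi-definite relaxation (SDR). See \cite{JMO,JBAS} and \cite[Example~1.2]{CHS} for real variables. For UQP it is used by Bandeira, Boumal and Singer \cite{BBS} and by Boumal \cite{Boumal}, whose work is the closest to ours in technique. The second ingredient is the classical fact that a rank-one term along an eigenvector moves only the corresponding eigenvalue. This is also the last step of the proof in \cite{SS}.

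\subsection{Contributions of this Work}

Our observation is that $\bD$ itself can serve as one summand in the cone theorem, which makes the recursion unnecessary. This has the following consequences.
\begin{itemize}
\item The theorem has a direct proof, with no auxiliary results and no case distinctions. The proof covers all Hermitian matrices and all stationary points.
\item The threshold $\alpha_0$ produced by the proof is the minimal one. In \cite{SS} a small threshold is sought numerically, by bisection.
\item The part of $\cK(\bs)$ covered by the approximation, which is asked about in \cite[Section~VII]{SS}, is exactly the part on which SDR is exact.
\end{itemize}

\subsection{Organization of the Paper}

Section~\ref{sec:def} contains the definitions, and Section~\ref{sec:cone} the cone theorem with its complete proof. The remaining material is not needed for that proof. Section~\ref{sec:merit} treats the minimality of $\alpha_0$ and its meaning for MERIT, Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:end} is a summary.

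\emph{Notation:} The superscripts $*$, $T$ and $H$ indicate conjugation, transposition and conjugate transposition, and $j=\sqrt{-1}$. The symbols $\odot$, $\Re$ and $\Im$ are the entrywise product, real part and imaginary part. A vector $\bx$ has entries $x_k$, and $\Diag(\bx)$ carries them on its diagonal. We write $\be_k$ for the coordinate vectors, $\bone$ for their sum, and $\bI$ for the identity. For Hermitian $\bX$, the largest eigenvalue is $\sigma_1(\bX)$, and $\bX\succeq\bzero$ means that $\bX$ is positive semi-definite.

\section{The Cones Associated with UQP}\label{sec:def}

Fix $\bs\in\Omega^n$. Following \cite{SS}, put
\begin{equation}
\bB_{k,l}=(\be_k\be_l^H+\be_l\be_k^H)\odot(\bs\bs^H),\qquad
V_\bs=\{\bB_{k,l}:1\leq k\leq l\leq n\}\cup\{-\bI\}.
\end{equation}
The cone $\cC(V_\bs)$ consists of the non-negative linear combinations of members of $V_\bs$. The cone $\cC_\bs$ consists of the Hermitian matrices $\bQ$ that have $\bs$ as a dominant eigenvector, i.e., $\bQ\bs=\sigma_1(\bQ)\bs$. The approximating cone is the convex cone generated by these two, namely their sum
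\begin{equation}
\cM(\bs)=\{\bP+\bQ:\ \bP\in\cC(V_\bs),\ \bQ\in\cC_\bs\}.
\end{equation}
In \cite{SS} this cone is printed as $\cC(V_\bs)\cup\cC_\bs$. The sum is what is meant: it is what is proved in Eq.~(43) of \cite{SS} and used in Eq.~(44), and the set is called a convex cone after Eq.~(46). With a set-theoretic union the statement would be false, as Example~1 below shows.

We call $\bs$ a \emph{stationary point} for $\bR$ if the derivatives of $\bx^H\bR\bx$ with respect to the $n$ phases of $\bx$ vanish at $\bx=\bs$. The phases are unconstrained real variables, so every local or global maximizer is stationary.

\section{Results on the Cone $\cK(\bs)$}\label{sec:cone}

The following statement contains \cite[Theorem~3]{SS}.

\begin{theorem}\label{th:main}
Let $\bR\in\cK(\bs)$ or, more generally, let $\bR$ be a Hermitian matrix for which $\bs\in\Omega^n$ is stationary. Then $\bD=\Diag(\bs^*\odot(\bR\bs))$ is real, the number
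\begin{equation}\label{eq:alpha0}
\alpha_0=\sigma_1(\bR-\bD)/n
\end{equation}
is non-negative, and $\bR+\alpha\bs\bs^H\in\cM(\bs)$ for every $\alpha\geq\alpha_0$.
\end{theorem}

\begin{proof}
Let $d_k=s_k^*(\bR\bs)_k$. The derivative of the objective at $\bs$ with respect to the $k$th phase is $2\Re\big((js_k)^*(\bR\bs)_k\big)=2\Im(d_k)$, so $\bD$ is real. Write
\begin{equation}\label{eq:split}
\bR+\alpha\bs\bs^H=\bD+\underbrace{(\bR-\bD+\alpha\bs\bs^H)}_{\bQ}.
\end{equation}
Since $V_\bs$ contains $-\bI$ and all $\bB_{k,k}=2\be_k\be_k^H$, the cone $\cC(V_\bs)$ contains every real diagonal matrix, and in particular $\bD$.

As $|s_k|=1$, we have $(\bR-\bD)\bs=\bzero$. Hence $\alpha_0\geq0$ and $\bQ\bs=n\alpha\bs$. On the orthogonal complement of $\bs$, the Hermitian matrix $\bQ$ agrees with $\bR-\bD$, so its remaining eigenvalues are at most $n\alpha_0\leq n\alpha$. Thus $\bQ\in\cC_\bs$.
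\end{proof}

Two comments complete the comparison with \cite{SS}. First, the conclusion is also obtained there for \emph{hyper points}, which satisfy $\arg(\bR\bs)=\arg(\bs)$. At such a point all $d_k$ are real and non-negative. The point is therefore stationary, and Theorem~\ref{th:main} applies. Second, as in \cite[Theorem~7]{SS}, a dominant eigenvalue is allowed to be multiple. The proof shows that it is simple as soon as $\alpha>\alpha_0$.

\section{Consequences for MERIT}\label{sec:merit}

\subsection{The Minimal Value of $\alpha_0$}

The splitting (\ref{eq:split}) does not use the generators $\bB_{k,l}$ with $k<l$. The next result shows that using them could not lower the threshold. For Hermitian $\bX$, define
\begin{equation}\label{eq:L}
\bL(\bX)=\Diag\big(\Re(\bs^*\odot(\bX\bs))\big)-\bX .
\end{equation}
This is the certificate matrix of \cite{BBS,Boumal}.

\begin{theorem}\label{th:sharp}
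Let $\bR$ be Hermitian and $\bs\in\Omega^n$.
\begin{enumerate}
\item If $\alpha\geq0$ and $\bR+\alpha\bs\bs^H\in\cM(\bs)$, then $\bs$ is stationary for $\bR$ and $\alpha\geq\alpha_0$, with $\alpha_0$ as in (\ref{eq:alpha0}).
\item $\bR\in\cM(\bs)$ if and only if $\bL(\bR)\succeq\bzero$.
\end{enumerate}
\end{theorem}

The proof is given in the Appendix. By the first part, neither the stationarity hypothesis nor the threshold of Theorem~\ref{th:main} can be improved.

\subsection{Global Optimality (the Case of $\alpha_0=0$)}

The semi-definite relaxation of (\ref{eq:UQP}) is
\begin{equation}\label{eq:SDP}
\max_{\bS\succeq\bzero}\ \mathrm{tr}(\bR\bS)\quad\mbox{s.t. } S_{k,k}=1,\ 1\leq k\leq n .
\end{equation}
By \cite[Lemma~4.4]{BBS}, the feasible matrix $\bs\bs^H$ is optimal for (\ref{eq:SDP}) if and only if $\bL(\bR)\succeq\bzero$. Together with Theorem~\ref{th:sharp}, this gives
\begin{equation}
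\cM(\bs)=\{\bR:\ \bs\bs^H\mbox{ solves (\ref{eq:SDP})}\}.
\end{equation}
A decomposition with $\alpha=0$, which is how MERIT certifies a global optimum, therefore exists precisely when SDR is exact at $\bs$.

\subsection{Sub-optimality Analysis}

Let $\bR$ be positive definite. From an exact decomposition of $\bR+\alpha\bs\bs^H$ with $\alpha\geq0$, MERIT concludes that $\bs$ achieves at least the fraction $\bs^H\bR\bs/(\bs^H\bR\bs+\alpha n^2)$ of the optimum \cite[Section~V-C]{SS}. By Theorems \ref{th:main} and \ref{th:sharp}, the best guarantee of this form at a stationary point $\bs$ is
\begin{equation}\label{eq:gamma}
\gamma=\frac{\bs^H\bR\bs}{\bs^H\bR\bs+n\,\sigma_1(\bR-\bD)} ,
\end{equation}
which takes one eigenvalue computation. The denominator is the upper bound on (\ref{eq:UQP}) given in \cite[Lemma~2]{Boumal}. It is never smaller than the optimal value of (\ref{eq:SDP}), because every feasible $\bS$ satisfies
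\begin{equation}
\mathrm{tr}(\bR\bS)=\mathrm{tr}(\bD)+\mathrm{tr}\big((\bR-\bD)\bS\big)\leq\bs^H\bR\bs+n\,\sigma_1(\bR-\bD).
\end{equation}

\section{Examples}\label{sec:ex}

In both examples, $\bs=\bone$ and $\omega=e^{j2\pi/3}$.

$\bullet$~\emph{Example 1 (the sum cannot be replaced by a union):}
Let $\bw=(1,\omega,\omega^2)^T$ and consider the positive definite matrix
\begin{equation}
\bR=4\bI+\be_1\be_1^T-\bw\bw^H .
\end{equation}
On $\Omega^3$ the objective equals $13-|\bw^H\bx|^2$, and $\bw^H\bone=0$. Hence $\bR\in\cK(\bone)$. For every real $\alpha$, the $(1,2)$ entry of $\bR+\alpha\bone\bone^T$ is the non-real number $\alpha-\omega^*$, so this matrix is not in $\cC(V_\bone)$. It maps $\bone$ to $(4+3\alpha)\bone+\be_1$, so it is not in $\cC_\bone$ either. In contrast, $\bR-\bD=-\bw\bw^H$, and Theorem~\ref{th:main} holds with $\alpha_0=0$.

$\bullet$~\emph{Example 2 (a global optimum may require $\alpha_0>0$):}
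It is well known that SDR can be inexact. For an instance that can be checked by hand, let $\bu=(1,\omega,\omega^2,0)^T$, $\bv=(1,1,1,-3)^T$ and
\begin{equation}
\bR=\bu\bu^H-3\,\bu^*\bu^T-3\,\bv\bv^T .
\end{equation}
Given $\bx\in\Omega^4$, expand its first three entries as $x_{m+1}=a+b\omega^m+c\omega^{-m}$, $m=0,1,2$. Then
\begin{equation}\label{eq:ex2}
\bx^H\bR\bx=9\left(|b|^2-3|c|^2-3|x_4-a|^2\right).
\end{equation}
Comparing Fourier coefficients in $|x_{m+1}|^2=1$ gives $|a|^2+|b|^2+|c|^2=1$ and $a^*b+b^*c+c^*a=0$. Hence $|a||b|\leq(|a|+|b|)|c|\leq\sqrt2\,|c|$, and
\begin{equation}
|b|=|a||b|+(1-|a|)|b|\leq\sqrt2\,|c|+|x_4-a| .
\end{equation}
By the Cauchy--Schwarz inequality, (\ref{eq:ex2}) is at most zero. It vanishes at $\bx=\bone$, so $\bR\in\cK(\bone)$. The vectors $\bone,\bu,\bu^*,\bv$ are mutually orthogonal, which gives $\bD=\bzero$ and $\sigma_1(\bR)=3$. By Theorems \ref{th:main} and \ref{th:sharp}, the least admissible $\alpha\geq0$ is $3/4$. The same holds for the positive definite matrix $\bR+37\bI$, since adding a multiple of $\bI$ changes neither the maximizers nor $\bR-\bD$.

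\section{Concluding Remarks}\label{sec:end}

We have revisited the cone approximation of \cite{SS}, with the following outcome.
\begin{itemize}
\item The cone theorem follows from the single splitting (\ref{eq:split}), whose first term is the diagonal matrix of Lagrange multipliers.
\item Its conclusion holds exactly at the stationary points, and the minimal threshold is $\sigma_1(\bR-\bD)/n$.
\item The approximating cone is the region in which SDR is exact at $\bs$. Already for $n=4$ it is strictly smaller than $\cK(\bs)$.
\end{itemize}
These results describe what can be certified at a given code. They do not address which code the MERIT iterations reach, or how quickly.

\appendix[Proof of Theorem~\ref{th:sharp}]

The map $\bL$ is linear over the reals. We have $\bB_{k,l}\bs=s_k\be_k+s_l\be_l$ for all $k\leq l$, and substitution in (\ref{eq:L}) gives
\begin{align*}
\bL(-\bI)&=\bzero,\\
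\bL(\bB_{k,l})&=(s_k\be_k-s_l\be_l)(s_k\be_k-s_l\be_l)^H,\\
\bL(\bQ)&=\sigma_1(\bQ)\bI-\bQ\qquad(\bQ\in\cC_\bs).
\end{align*}
All these matrices are positive semi-definite. Therefore
\begin{equation}\label{eq:nec}
\bX\in\cM(\bs)\ \Longrightarrow\ \bL(\bX)\succeq\bzero .
\end{equation}

Now suppose that $\alpha\geq0$ and
\begin{equation}\label{eq:psd}
\bL(\bR+\alpha\bs\bs^H)=\bL(\bR)+\alpha(n\bI-\bs\bs^H)\succeq\bzero .
\end{equation}
By (\ref{eq:L}), $\bs^H\bL(\bX)\bs=0$ for every Hermitian $\bX$. The positive semi-definite matrix in (\ref{eq:psd}) thus annihilates $\bs$. So does $n\bI-\bs\bs^H$, and hence $\bL(\bR)\bs=\bzero$. This says that every $s_k^*(\bR\bs)_k$ is real, so $\bs$ is stationary and $\bL(\bR)=\bD-\bR$. Now (\ref{eq:psd}) yields
\begin{equation}
\bR-\bD\preceq\alpha(n\bI-\bs\bs^H)\preceq n\alpha\bI ,
\end{equation}
that is, $\alpha_0\leq\alpha$. In view of (\ref{eq:nec}), this proves the first part.

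One direction of the second part is (\ref{eq:nec}). Conversely, if $\bL(\bR)\succeq\bzero$, then (\ref{eq:psd}) holds with $\alpha=0$. By the preceding paragraph $\bs$ is stationary and $\alpha_0=0$, so Theorem~\ref{th:main} gives $\bR\in\cM(\bs)$. \hfill$\square$

\begin{thebibliography}{9}

\bibitem{SS}
M.~Soltanalian and P.~Stoica, ``Designing unimodular codes via quadratic optimization is not always hard,'' arXiv:1303.0152, Mar. 2013.

\bibitem{BBS}
A.~S. Bandeira, N.~Boumal, and A.~Singer, ``Tightness of the maximum likelihood semidefinite relaxation for angular synchronization,'' \emph{Mathematical Programming}, vol.~163, pp. 145--167, 2017. Numbering as in arXiv:1411.3272.

\bibitem{ZH}
S.~Zhang and Y.~Huang, ``Complex quadratic optimization and semidefinite programming,'' \emph{SIAM Journal on Optimization}, vol.~16, no.~3, pp. 871--890, 2006.

\bibitem{SSj}
M.~Soltanalian and P.~Stoica, ``Designing unimodular codes via quadratic optimization,'' \emph{IEEE Transactions on Signal Processing}, vol.~62, pp. 1221--1234, 2014.

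\bibitem{JMO}
J.~Jald\'en, C.~Martin, and B.~Ottersten, ``Semidefinite programming for detection in linear systems -- optimality conditions and space-time decoding,'' in \emph{Proc. IEEE ICASSP}, vol.~4, 2003, pp. 9--12.

\bibitem{JBAS}
M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre, ``Low-rank optimization on the cone of positive semidefinite matrices,'' \emph{SIAM Journal on Optimization}, vol.~20, no.~5, pp. 2327--2351, 2010.

\bibitem{CHS}
D.~Cifuentes, C.~Harris, and B.~Sturmfels, ``The geometry of SDP-exactness in quadratic optimization,'' arXiv:1804.01796, 2018.

\bibitem{Boumal}
N.~Boumal, ``Nonconvex phase synchronization,'' \emph{SIAM Journal on Optimization}, vol.~26, no.~4, pp. 2355--2377, 2016. Numbering as in arXiv:1601.06114.

\end{thebibliography}

\end{document}
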